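# Tight Worst-Case Regret for Contextual Exploration with Few Queries to a Pretrained Sequence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Without user contexts, an excess pretraining loss of $\varepsilon$ adds at most $\sqrt{K\varepsilon/2}$ to the regret bound of posterior sampling via autoregressive generation (PS-AR). We show that no query-efficient algorithm has such a guarantee once users have contexts. We consider $K$ i.i.d. articles, $T$ users with i.i.d. contexts, and binary rewards. Given its features, each article has one of $N$ click-rate functions, and the algorithm's prior knowledge of them comes only from sampling the model. Suppose $T\ge K^2\log N$, $0<\varepsilon\le1$, and the sampling budget is between $KT^2$ and $N^{1/3}/(200K)$. Then the minimax per-user Bayesian regret is, up to absolute constants,

$$\max\left\{\sqrt{\frac{K^2\log N}{T}},\ \min\left\{\Big(\frac{K^2\log N}{T}\Big)^{1/3},\ \sqrt{\frac{K\log N}{\log(1/\varepsilon)}}\right\}\right\}.$$

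In this range, explore-then-commit is optimal even for extremely accurate models, and the square-root rate requires an excess loss exponentially small in $T/K$. With $N\cdot\mathrm{poly}(T)$ samples, a $\sqrt{K\varepsilon}$ penalty becomes attainable again. We also give a two-article example in which contextual PS-AR, with observed rewards placed first, has constant regret at excess loss $2^{-\Omega(T)}$.

## 1 Introduction

A news recommender must learn about new articles while it is showing them. *Informed Exploration via Generative Modeling* (Anonymous) addresses this with a sequence model pretrained on the rewards of older articles. Its algorithm, PS-AR, generates each article's missing rewards and recommends the article that then looks best. Proposition 1 of that paper bounds the per-user regret by

$$\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac{K\varepsilon}{2}},\tag{1}$$

where $\varepsilon$ is the model's excess loss. The algorithm generates at most $KT^2$ rewards, so (1) is an *efficient* reduction from decision-making to prediction.

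That paper proposes extending the method to users with contexts. Zhang et al. (2025) prove an analogue of (1) for an algorithm that conditions the learned model exactly on the history. Their implementation instead moves the observed users to the front of the sequence and generates the rest. The two procedures agree for exchangeable models, but a learned model need not be exchangeable.

We ask whether any algorithm can be both efficient and as tolerant of prediction error as (1). Our contributions are as follows.

1. **Example.** With two articles and two contexts, the observed-first implementation can have constant regret at exponentially small excess loss (Proposition 1).
2. **Lower bound.** The rate in the abstract is a lower bound for every algorithm that accesses the prior through at most $N^{1/3}/(200K)$ model samples (Theorem 1). It holds even if the model ignores the order of its input.
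3. **Algorithm.** A simple algorithm attains this rate with $KT^2$ samples, so the dependence on $K$, $T$, $N$ and $\varepsilon$ is tight in the stated range (Theorem 2).
4. **Source of the barrier.** With $N\cdot\mathrm{poly}(T)$ samples, a bound of the form (1) holds (Proposition 2). The model contains the necessary information, but extracting it can take a power of $N$ queries.

## 2 Problem Formulation

**Online Decision-Making Problem.** There are $K\ge2$ articles with observed features $Z^{(a)}$. User $t\in\{1,\dots,T\}$ arrives with context $X_t$. The algorithm shows article $A_t$ and observes $R_t^{(A_t)}\in\{0,1\}$.

**Data Generating Process.** We use the contextual form of the mixture model of Anonymous.

**Assumption 1.** *Contexts are i.i.d. from a law $\nu$ on a finite set $\mathcal X$. Independently, the pairs $(Z^{(a)},f_a)$ are i.i.d. across articles. Given $Z^{(a)}=z$, the function $f_a:\mathcal X\to[0,1]$ has a prior $\mu_z$ supported on at most $N$ functions. Given all of these variables, the rewards $R_t^{(a)}\sim\mathrm{Bernoulli}(f_a(X_t))$ are independent.*

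The per-user Bayesian regret is

$$\Delta=\frac1T\sum_{t=1}^T\mathbb E\Big[\max_a f_a(X_t)-f_{A_t}(X_t)\Big].$$

**Sequence Model.** A *prefix* $S$ is a list of fewer than $T$ context–reward pairs. A model specifies a law $p_\theta(\cdot\mid z,S,x)$ for the next reward at context $x$. Its loss on one article is

$$\ell(p_\theta)=-\mathbb E\sum_{t=1}^T\log p_\theta\big(R_t\mid Z,(X_s,R_s)_{s<t},X_t\big).$$

The true posterior predictive $p^*$ minimizes this loss. An *$\varepsilon$-instance* is a process satisfying Assumption 1 together with a model satisfying $\ell(p_\theta)-\ell(p^*)\le\varepsilon$.

**Access to the Model.** A *query* submits any triple $(z,S,x)$ and receives one draw from $p_\theta(\cdot\mid z,S,x)$. The prefix may be real, reordered or invented. A *$Q$-query algorithm* makes at most $Q$ adaptive queries in total and has unlimited computation. It knows $K,T,N,\varepsilon$ and $\nu$, but is not given the priors $\mu_z$ or their supports.

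## 3 Autoregressive Generation with Contexts

### 3.1 Key Insight: Good Decisions Produce Unusual Prefixes

Without contexts, the rewards observed for an article are distributed like an initial segment of a training sequence. With contexts, a good recommender shows each article mainly to the users it suits. Such a prefix can be exponentially rare in training, so the loss barely constrains the model's response to it.

Consider the following *contextual PS-AR*, which uses the ordering of Zhang et al. (2025, Section 4.2). In round $t$, sample the future contexts from $\nu$. For each article, list its observed rounds and then its missing rounds, both in time order, and generate the missing rewards. Show the article whose completed rewards have the largest sum over users with context $X_t$.

**Proposition 1.** *Let $K=|\mathcal X|=2$ and $1\le n<T$. There is an instance with $N=1$ and excess loss at most $3\cdot2^{-n}\,T\log T$ on which contextual PS-AR, under any tie-breaking rule, has*

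$$\Delta\ge\frac12-\frac{2n+3}{T}.$$

*With the model $p^*$, its regret on this instance is zero.*

Taking $n=\lfloor T/8\rfloor$ gives regret at least $1/4-3/T$ at excess loss $2^{-\Omega(T)}$. The proof is in Appendix A. This does not contradict Theorem 2 of Zhang et al. (2025), which assumes exact conditioning.

### 3.2 Our Algorithm: Limiting Selection in the Prefix

There are two safe ways to build a prefix. We can show an article regardless of context, which matches the training distribution but costs regret. Or we can select among only $n$ users. They have $2^n$ subsets, so selection inflates the excess loss by at most $2^n$. Algorithm 1 does the first when $\lambda=0$ and the second when $\lambda>0$.

**Algorithm 1** (integer $1\le n\le T/K$, parameter $\lambda\ge0$). Start with an empty prefix $S_a$ for each article.

1. Run $n$ cycles of $K$ rounds. In round $c$ of a cycle, article $c$ is the *candidate*.
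   - Observe the context $X$. For each $a$, let $\hat f_a$ be the average of $T$ draws from $p_\theta(\cdot\mid Z^{(a)},S_a,X)$, using $S_a$ as it stood when the cycle began.
   - Choose $b\in\arg\max_a\hat f_a$. Set $g_a=\hat f_b-\hat f_a$ and $w_a=1/(1+\lambda g_a)$.
   - With probability $w_c$, show $c$ and *record* the context and reward by appending them to $S_c$. Otherwise show $b$ and discard the reward.
2. In each remaining round, choose a cycle uniformly at random. Compute $\hat f$ at the current context using that cycle's prefixes, and show $b$.

## 4 Regret Bounds

Throughout this section, $N\ge3$, $T\ge K^2\log N$ and $0<\varepsilon\le1$. Define

$$H=\log N,\qquad L=\log_2\frac1\varepsilon,\qquad n_0=\Big(\frac{T^2H}{K}\Big)^{1/3},$$

$$n_*=\min\Big\{\frac TK,\ \max\{n_0,L\}\Big\},\qquad r=\sqrt{\frac{KH}{n_*}}.$$

The number $n_*$ is, in effect, how many real observations per article the model can use. Since $KH\le n_0\le T/K$, we have

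$$r\le1\qquad\text{and}\qquad r\le Kn_*/T,\tag{2}$$

with equality in the second bound when $n_*=n_0$.

**Theorem 1 (Lower bound).** *Suppose $1\le Q\le N^{1/3}/(200K)$. There is a finite context set with uniform $\nu$ such that every $Q$-query algorithm has*

$$\Delta\ge r/56000$$

*on some $\varepsilon$-instance. The model in this instance is invariant to permutations of its prefix.*

**Theorem 2 (Upper bound).** *With $n$ and $\lambda$ chosen from $(K,T,N,\varepsilon)$, Algorithm 1 makes $KT^2$ queries and has $\Delta\le9r$ on every $\varepsilon$-instance.*

The proofs are in Appendices B and C. Table 1 lists the three regimes.

| Accuracy of the model | Minimax regret | Attained by |
|---|---|---|
| $L\le n_0$ | $(K^2H/T)^{1/3}$ | explore-then-commit |
| $n_0\le L\le T/K$ | $(KH/L)^{1/2}$ | selecting among $L$ users per article |
| $L\ge T/K$ | $(K^2H/T)^{1/2}$ | selecting throughout the horizon |

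Table 1: Minimax regret up to absolute constants, for $KT^2\le Q\le N^{1/3}/(200K)$.

**No Polynomial Loss Penalty Is Possible.** Take $K=2$, $N=\lceil e^{\log^2T}\rceil$ and $\varepsilon=2^{-\sqrt T}$. By Theorem 1, every algorithm with polynomially many queries has worst-case regret $\Omega(T^{-1/3})$. A bound of the form $\tilde O(T^{-1/2})+\mathrm{poly}(T)\,\varepsilon^c$ therefore fails for every $c>0$.

**Why Padding the Prefix Does Not Help.** In the hard instance, exploration is cheap on a minority of contexts and costly on the rest. The model is exactly Bayesian unless its prefix repeats a context or has too many cheap ones. An algorithm can balance its cheap observations with invented costly ones. However, invented rewards count as evidence against the true function, and a constant function in the prior explains the padded prefix better. The true function then has so little posterior weight that deleting it from the model would go unnoticed.

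**Access to Probabilities.** The regret bound of Theorem 1 also holds when each query returns the exact probability $p_\theta(1\mid z,S,x)$, provided $2000KQ\sqrt{T/\varepsilon}\le N^{1/3}$ (Appendix B.4).

**Removing the Query Limit.** Some polynomial restriction on $Q$ in terms of $N$ is necessary in Theorem 1.

**Proposition 2.** *There is an algorithm making $O(KNT^3\log T)$ queries that, on every $\varepsilon$-instance, has*

$$\Delta=O\left(\sqrt{\frac{K^2\log(NT)}{T}}+\sqrt{K\varepsilon}\right).$$

The proof is in Appendix D.

## 5 Related Work

**Generative Thompson Sampling.** The closest results are the loss-based upper bounds of Anonymous, Cai et al. (2024) and Zhang et al. (2025). Liu and Li (2016) and Simchowitz et al. (2021) give lower bounds for Thompson sampling with a wrong prior. Cai et al. give an example with constant regret at excess loss $O(\log T)$. Those negative results concern particular algorithms. Theorem 1 covers all query-limited algorithms and reaches exponentially small losses. Mittal et al. (2025) observe that invariance to prefix order does not imply exchangeability, and our hard model exploits this distinction.

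**Contextual Bandits via Prediction.** The $T^{-1/3}$ rate of uniform exploration is classical (Langford and Zhang, 2007). Algorithm 1 and Lemma 2 adapt inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Simchi-Levi and Xu (2022) obtain square-root regret from an offline regression oracle. Their oracle must be accurate on data gathered by the learner's policies, which a small pretraining loss does not ensure. Related effects of policy-induced distribution shift appear in imitation learning (Ross and Bagnell, 2010).

**Computational Barriers.** Hazan and Koren (2016) prove oracle lower bounds for online learning, and Foster et al. (2025) study exploration with sampling access to a language model. Gupta et al. (2024) show that conditioning a diffusion model can be intractable. In our setting an exact model is easy to condition, and the barrier comes from its approximation error. The deletion step in Appendix B is a standard hybrid argument from query complexity. The hard instance and the analysis of padded prefixes are, to our knowledge, new.

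## 6 Discussion

With contexts, the usual pretraining loss is a weak certificate for efficient exploration. In the range of Table 1, lowering the excess loss from $1$ to $2^{-n_0}$ changes the minimax regret by only a constant factor. A stronger guarantee needs another assumption, such as exact exchangeability or accuracy on prefixes selected by a policy.

**Limitations.** The hard models are constructed by hand, and we do not claim that gradient descent produces them. Theorem 1 uses contexts of $O(\log(T/\varepsilon))$ bits. It does not cover algorithms with further access to the prior, such as model weights, training data or a policy class tailored to the instance. We leave open the exact query threshold between $N^{1/3}/(200K)$ and $N\cdot\mathrm{poly}(T)$. We also leave open exact-probability queries outside the range stated in Section 4.

## A Proof of Proposition 1

Let contexts and features be uniform on $\{1,2\}$, and let $f(x)=\mathbf 1\{x=Z\}$. With $p^*$, every generated reward is correct, so the regret is zero.

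The model $p_\theta$ outputs the correct reward unless the prefix has length at least $n$ and its first $n$ contexts all equal $z$. In that case it outputs the wrong reward with probability $1-T^{-3}$. This case arises with probability $2^{-n}$ in training, which gives the loss bound.

The algorithm generates at most $2T^2$ rewards. Except with probability $2/T$, it therefore behaves as if the model were always wrong in that case. We analyze this idealized run.

With probability $1/2$ the two features differ. Condition on this event and name each article by its feature. Call article $a$ *triggered* in a round if the first $n$ contexts in its ordering equal $a$. Call it *young* if it has fewer than $n$ observations. Its *score* is its completed reward sum at the current context.

An untriggered article has the largest possible score at its own context and score zero at the other. A triggered article has a positive score at its own context, because its first $n$ rewards are correct.

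We show by induction that a young article is shown only at its own context. For an untriggered article this follows from the scores. Suppose young $a$ is triggered in round $t$, and let $s\le t$ be its earliest missing round. Rounds $1,\dots,s$ are among the first $n$ in its ordering, so $X_1=\dots=X_s=a$. In round $s$ the other article has no observations, is untriggered, and scores zero. Hence $a$ is shown in round $s$. This forces $s=t$, so $a$ is shown at its own context.

It also follows that a young article is passed over at its own context only when the other article ties the largest possible score. This happens at most once, since the other article then records a zero there. So once each context has appeared $n+1$ times, both articles are permanently triggered by their observations. The expected waiting time is at most $4(n+1)$.

Afterwards, suppose $X_t=a$. The score of $a$ is the number of past rounds with context $a$ in which it was shown. The other article receives a generated reward of one in each of those rounds and also in round $t$. It wins, and the round has regret one. Therefore $\Delta\ge\frac12\big(1-(4n+6)/T\big)$. ∎

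## B Proof of Theorem 1

We construct a random $\varepsilon$-instance and bound the average regret from below. Some realization then satisfies the same bound.

### B.1 The Instance

Set $\gamma=r/20$ and $\alpha=1/14$. Let $D$ be the smallest multiple of $14$ that is at least $10^6T^3/\varepsilon$, and let $\nu$ be uniform on $D$ contexts. Fix a set $\mathcal C$ of $\alpha D$ *cheap* contexts. The other contexts are *costly*.

**Articles.** With probability $1/2$, an article has $Z=0$ and is *safe*. Its click rate is $1/2$ on cheap contexts and $1$ on costly ones. Otherwise it is *risky*, and $Z$ is uniform on $\{1,\dots,4K^2\}$.

Draw a table of independent variables

$$s_{z,j}(x)\sim\mathrm{Bernoulli}(1/K)-1/K,\qquad 1\le z\le4K^2,\quad 1\le j<N,\quad x\in\mathcal X.$$

For risky $z$, the prior $\mu_z$ gives mass $1/2$ to the constant function $1/2$. It gives mass $1/(2(N-1))$ to each function $(1+\gamma s_{z,j})/2$. Write $s_a$ for the row drawn by article $a$, with $s_a\equiv0$ if $a$ is safe or has the constant function.

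**Model.** A prefix of length $k$ is *regular* if its contexts are distinct and at most $k/7+L$ of them are cheap. For $z=0$, the model uses the safe click rate. For risky $z$, it equals $p^*$ on regular prefixes and is $\mathrm{Bernoulli}(1/2)$ otherwise. The model is invariant to prefix order.

**Loss.** Markov's inequality applied to $2^{\mathrm{Bin}(k,\alpha)}$ gives

$$\mathbb P\big(\mathrm{Bin}(k,\alpha)>k/7+L\big)\le\varepsilon\,(e/4)^{k/14}.$$

These bounds sum to at most $37\varepsilon$ over $k\ge0$. A prefix repeats a context with probability at most $T^2/D$. On an irregular prefix, the divergence from $p^*$ to the model is at most $\gamma^2\le1/400$. So for every table, the excess loss is at most $(37\varepsilon+T^3/D)/400\le\varepsilon$.

### B.2 The Model Does Not Reveal a Lightly Explored Article

Call the feature vector *good* if at least one article is safe, at least $K/2$ are risky, and the risky features are distinct. This has probability at least $1/2-2^{-K}-1/8\ge1/8$. Until the last step of B.3, condition on a good feature vector.

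If $L\le T/K$, *count* the rounds in which an article is shown at a costly context. If $L>T/K$, count all rounds in which it is shown. Let $E_{t,a}$ be the event that the count of $a$ before round $t$ is at most $100n_*$.

**Lemma 1.** *For every risky article $a$ and round $t$,*

$$\mathbb E\big[\mathbf 1\{X_t\in\mathcal C,\ A_t=a,\ E_{t,a}\}\,s_a(X_t)\big]\le\frac{\alpha}{100K}+\frac{T^2}{D}.$$

*Proof.* Repeated contexts among $X_{1:T}$ contribute at most $T^2/D$. Condition on distinct contexts $X_{1:T}$, on the algorithm's random seed, and on the index of each article's function. If $a$ has the constant function, its contribution is zero. Otherwise, also condition on every table row except $s:=s_a$.

*Step 1: a reference run.* Define a reference model by deleting this row from $\mu_{Z^{(a)}}$ and renormalizing. It does not depend on $s$. The *reference run* uses this model together with the true rewards.

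The risky features are distinct, so the reference transcript depends on $s$ only through the rewards of article $a$. Given the transcript at any point, the entries of $s$ are therefore independent. If $a$ has not been shown at $x$, then $s(x)$ has its original law. If $a$ was shown at $x$ with reward $R$, that law is tilted by the density $1+\gamma(2R-1)s(x)$.

*Step 2: one query.* Consider a query in the reference run, made in a round $u$ in which $E_{u,a}$ holds. The two models can differ only if the query has feature $Z^{(a)}$ and a regular prefix. Write that prefix as $(x_i,r_i)_{i\le k}$, and set

$$\Lambda=\prod_{i=1}^k\big(1+\gamma(2r_i-1)s(x_i)\big).$$

This is the likelihood ratio of the deleted function to the constant function. The deleted function thus has posterior mass at most $\min\{1,\Lambda/(N-1)\}$. The two models' click probabilities $p$ and $\tilde p$ satisfy

$$|p-\tilde p|\le\sqrt{\Lambda/(N-1)}.\tag{3}$$

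Let $\sigma^2=\gamma^2(1/K)(1-1/K)$, so that $\sigma^2\le H/(400n_*)$. For $|v|\le1$,

$$\sqrt{1+v}=1+\frac v2-\frac{v^2}{2(1+\sqrt{1+v})^2}\le1+\frac v2-\frac{v^2}{12}.$$

Apply this to each factor of $\sqrt\Lambda$. If $a$ has not been shown at $x_i$, the factor has conditional mean at most $1-\sigma^2/12$. Otherwise it has conditional mean at most $1+\sigma^2/2$. If $m$ of the $k$ contexts are of the second kind, independence gives

$$\mathbb E[\sqrt\Lambda\mid\text{transcript}]\le\exp\big(\sigma^2(7m-k)/12\big).$$

When $L\le T/K$, regularity gives $m\le k/7+L+100n_*$, and $L\le n_*$. When $L>T/K$, we have $m\le100n_*$. In both cases $7m-k\le707n_*$, so the last display is at most $N^{707/4800}\le N^{1/6}$. By (3),

$$\mathbb E\big[|p-\tilde p|\,\big|\,\text{transcript}\big]\le\sqrt2\,N^{-1/3}.\tag{4}$$

*Step 3: coupling.* Couple the actual and reference runs using the same potential rewards and one shared uniform variable per query. By (4), the probability that they diverge while the count of $a$ is at most $100n_*$ is at most $\sqrt2\,QN^{-1/3}\le1/(100K)$. Outside this event, $\mathbf 1\{A_t=a,E_{t,a}\}$ is the same in both runs.

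In the reference run, $s(X_t)$ has conditional mean zero when $A_t$ is chosen, because no reward at $X_t$ has been observed. Since $|s|\le1$, the conditional expectation in the actual run is at most $\mathbf 1\{X_t\in\mathcal C\}/(100K)$. Averaging proves the lemma. ∎

### B.3 From Lemma 1 to Regret

Let $\rho$ be the regret given the good feature vector, averaged over tables. We show that $\rho\ge r/7000$, and may assume $\rho\le r/3$.

First, for every $t$,

$$\sum_{a\text{ risky}}\mathbb P(E_{t,a}^c)\le K/100.\tag{5}$$

If $L>T/K$, the counts total at most $T=Kn_*$. If $L\le T/K$, each counted round of a risky article has regret at least $(1-\gamma)/2\ge1/3$. Their expected number is then at most $3\rho T\le rT\le Kn_*$, by (2). In both cases Markov's inequality gives (5).

At a cheap context, the regret is $\frac\gamma2\big(\max_as_a(X_t)-s_{A_t}(X_t)\big)$. The maximum is nonnegative because a safe article exists. Each risky article independently has $s_a(X_t)=1-1/K\ge1/2$ with probability $1/(2K)$. Hence

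$$\mathbb E\big[\mathbf 1\{X_t\in\mathcal C\}\max_as_a(X_t)\big]\ge\tfrac\alpha2\big(1-e^{-1/4}\big)\ge0.11\alpha.\tag{6}$$

Let $\beta_a$ be the fraction of cheap contexts at which $s_a>0$. A variance bound gives $\mathbb E(\beta_a-1/K)_+\le(\alpha D)^{-1/2}$. Since $X_t$ is independent of the past and of $s_a$,

$$\mathbb E\big[\mathbf 1\{X_t\in\mathcal C,A_t=a,E_{t,a}^c\}\,s_a(X_t)\big]\le\alpha\,\mathbb E\big[\mathbf 1\{E_{t,a}^c\}\beta_a\big]\le\alpha\Big(\frac{\mathbb P(E_{t,a}^c)}K+\frac1{\sqrt{\alpha D}}\Big).$$

Add the bound of Lemma 1, sum over risky articles, and use (5) and the choice of $D$:

$$\mathbb E\big[\mathbf 1\{X_t\in\mathcal C\}\,s_{A_t}(X_t)\big]\le0.02\alpha+\frac{KT^2}D+\frac{\alpha K}{\sqrt{\alpha D}}\le0.03\alpha.$$

Together with (6), this gives $\rho\ge\frac\gamma2\cdot0.08\alpha=r/7000$. Regret is nonnegative for every feature vector, and good vectors have probability at least $1/8$. The average regret is therefore at least $r/56000$. ∎

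### B.4 Queries That Return Probabilities

Let $h=\frac1{10}\sqrt{\varepsilon/T}$. For each possible query with a risky feature and a regular prefix, draw an independent uniform $U\in[0,1]$ as part of the instance. Replace the model's probability $p$ by $p'=h\lfloor p/h+U\rfloor$.

Then $|p-p'|\le h$ and $p'\in[3/8,5/8]$. The added divergence per prediction is at most $(p-p')^2/(p'(1-p'))\le5h^2$. The added loss is at most $\varepsilon/20$, so the total remains below $\varepsilon$.

We may assume that the algorithm never repeats a query, so each query uses a fresh $U$. Round the reference model with the same variables. The two exact answers differ with probability at most $|p-\tilde p|/h$. The proof above now applies with $Q/h$ in place of $Q$. ∎

## C Proof of Theorem 2

The first lemma allows Algorithm 1 to use any rule for producing $\hat f\in[0,1]^K$ from a context. The rule must be fixed before each cycle and use fresh randomness on each call.

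**Lemma 2.** *Suppose that, for each $a$, the expected sum of $(\hat f_a-f_a(X))^2$ over its recorded rounds is at most $B$. Let $\eta=\sqrt{n/(KB)}$. If $\lambda=0$, then $\Delta\le3/(2\eta)+Kn/T$. If $\lambda=\eta$, then $\Delta\le9/(2\eta)$.*

*Proof.* Abbreviate $f_a=f_a(X)$. Set $e_a=\hat f_a-f_a$ and $\mathcal E=\sum_aw_ae_a^2$. Given the click-rate functions and the history before a cycle, $(X,\hat f)$ has the same law in all rounds of that cycle. Article $a$ is the candidate once per cycle and is then recorded with probability $w_a$. So the average of $\mathbb E\mathcal E$ over cycles is at most $KB/n=\eta^{-2}$. The same bound holds in step 2 of the algorithm.

For $\lambda\le\eta$, the AM–GM inequality gives

$$|e_a|\le\eta w_ae_a^2+\frac{1+\lambda g_a}{4\eta}\le\eta w_ae_a^2+\frac1{4\eta}+g_a.$$

If the best article $a^*$ differs from $b$, then, since $g_b=0$,

$$f_{a^*}-f_b=-g_{a^*}-e_{a^*}+e_b\le\eta\mathcal E+\frac1{2\eta}.$$

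The average regret of $b$ is therefore at most $3/(2\eta)$.

In each of the first $Kn$ rounds, trying the candidate adds expected regret $w_c(f_b-f_c)\le1$. This proves the first claim. For $\lambda=\eta$,

$$w_c(f_b-f_c)\le w_cg_c+|e_b|+w_c|e_c|\le1/\eta+2\sqrt{\mathcal E}.$$

By Jensen's inequality its average is at most $3/\eta$, which proves the second claim. ∎

**Lemma 3.** *In Algorithm 1, for each article $a$,*

$$\mathbb E\sum_{\text{recorded rounds of }a}\big(p_\theta(1\mid Z^{(a)},S_a,X)-f_a(X)\big)^2\le\frac{H+2^n\varepsilon}2.$$

*If $\lambda=0$, the term $2^n\varepsilon$ can be replaced by $\varepsilon$.*

*Proof.* Drop the index $a$, and write $P_f$ for the reward law under $f$. The decision to record precedes the reward. By Pinsker's inequality, twice the left side is at most

$$\mathbb E\sum_{\text{recorded}}\log\frac{P_f(R\mid X)}{p^*(R\mid Z,S,X)}+\mathbb E\sum_{\text{recorded}}\log\frac{p^*(R\mid Z,S,X)}{p_\theta(R\mid Z,S,X)}.$$

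The first sum is the log ratio of the final prefix's likelihood under $f$ to its mixture likelihood. It is at most $\log(1/\mu_Z(f))$, whose mean is at most $H$.

The algorithm uses only features, contexts, recorded rewards and independent randomness. Articles are independent, so the posterior of $f$ given this information is its posterior given $(Z,S)$. The second term therefore equals the expected sum, over recorded rounds, of

$$\mathrm{KL}\big(p^*(\cdot\mid Z,S,X)\,\|\,p_\theta(\cdot\mid Z,S,X)\big).$$

Consider the contexts and potential rewards in the article's $n$ candidate rounds. For nonempty $I\subseteq\{1,\dots,n\}$, let $d_I\ge0$ be this divergence when $X$ is the context at index $\max I$ and $S$ consists of the pairs at the other indices of $I$.

These pairs are i.i.d. given $f$. Hence $\mathbb Ed_I=\varepsilon_{|I|}$, where $\varepsilon_k\ge0$ is the excess pretraining loss at position $k$, and $\sum_k\varepsilon_k\le\varepsilon$. Different recorded rounds correspond to different sets $I$. The second term is thus at most $\sum_k\binom nk\varepsilon_k\le2^n\varepsilon$. If $\lambda=0$, only the sets $\{1,\dots,k\}$ occur, and the term is at most $\varepsilon$. ∎

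To prove the theorem, take $n=\lfloor n_*\rfloor\ge n_*/2$ and $B=2H$, so that $1/\eta\le2r$. Set $\lambda=0$ if $n_*=n_0$. Otherwise set $\lambda=\eta$; in this case $n\le L$, so $2^n\varepsilon\le1$.

It remains to account for sampling error. Write $p=p_\theta(1\mid Z^{(a)},S_a,X)$. The expected sum of $(\hat f_a-p)^2$ over all $n$ candidate rounds is at most $n/(4T)\le1/8$. By Lemma 3 and Minkowski's inequality, the expected sum in Lemma 2 is at most

$$\Big(\sqrt{(H+1)/2}+\sqrt{1/8}\Big)^2\le2H=B,$$

since $H\ge1$. Lemma 2 now gives $\Delta\le3r+Kn_0/T=4r$ when $\lambda=0$, and $\Delta\le9r$ otherwise. Each round uses $KT$ queries. ∎

## D Proof of Proposition 2

Use Algorithm 1 with $n=\lfloor T/K\rfloor$ and the following forecasts. For each article, maintain $M=\lceil2NT\log T\rceil$ simulated prefixes. After each cycle, extend every one of them by the article's candidate context and an independent reward drawn from the model given that prefix. Real rewards never enter these prefixes.

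Each prefix defines an expert, whose forecast is the average of $T$ model draws. Let $\hat f_a$ be the weighted average of these forecasts. An expert's weight is proportional to $e^{-J/2}$, where $J$ is its total squared prediction loss on the article's recorded rounds in earlier cycles. Squared loss on $[0,1]$ is $1/2$-exp-concave, so this average has total loss at most $2\log M$ above that of every expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The algorithm makes $O(KT^2M)$ queries.

We use rejection sampling to exhibit an accurate expert. Fix an article and condition on $Z$, $f$ and its $n$ candidate contexts. Let $P_f$, $P^*$ and $q$ be the laws of the length-$n$ reward sequence under $f$, $p^*$ and $p_\theta$. The simulated sequences are i.i.d. from $q$. Set

$$v=\sum_\omega\min\{P_f(\omega),NTq(\omega)\}.$$

Mark each simulated sequence $\omega$ independently with probability $\min\{1,P_f(\omega)/(NTq(\omega))\}$. Let $i^*$ be the first marked expert, or expert $1$ if none is marked.

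If $v\ge1/2$, no expert is marked with probability at most $e^{-M/(2NT)}\le1/T$, and a marked sequence has law at most $2P_f$. To bound the probability that $v<1/2$, draw $\omega\sim P_f$ and average over the conditioning:

$$\mathbb E(1-v)\le\mathbb P\big(P_f(\omega)>\tfrac{NT}4P^*(\omega)\big)+\mathbb P\big(P^*(\omega)>4q(\omega)\big)\le\frac4T+4\varepsilon.$$

The first bound uses $P_f/P^*\le1/\mu_Z(f)$ and $\mathbb E[1/\mu_Z(f)]\le N$. The second uses $P^*\le4(\sqrt{P^*}-\sqrt q)^2$ on the event in question, together with $\sum(\sqrt{P^*}-\sqrt q)^2\le\mathrm{KL}(P^*\|q)$. By Markov's inequality, the event that $v<1/2$ or no expert is marked has probability at most $9/T+8\varepsilon$.

Outside this event, apply the $\lambda=0$ case of Lemma 3, losing a factor of two for the law of the marked sequence. Including sampling variance, the expected squared error of expert $i^*$ relative to $f$, summed over all candidate rounds, is at most

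$$H+\varepsilon+n(9/T+8\varepsilon)+1/8.$$

The index $i^*$ does not depend on the noise in the real rewards. Expected differences in squared prediction loss therefore equal expected differences in squared error relative to $f$. The hypothesis of Lemma 2 thus holds, for every $\lambda$, with $B=O(\log(NT)+n\varepsilon)$. Taking $\lambda=\sqrt{n/(KB)}$ gives

$$\Delta\le\frac92\sqrt{\frac{KB}{n}}=O\left(\sqrt{\frac{K^2\log(NT)}T}+\sqrt{K\varepsilon}\right).\qquad∎$$
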